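# The Exact Error of a Differentially Private Multiplication Gate When at Least Three Quarters of the Nodes Collude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadambe, Devulapalli, Jeong and Calmon showed that $N\le 2t$ nodes can multiply two numbers approximately, with $\epsilon$-differential privacy against any $t<N$ of them, at an error that depends on neither $N$ nor $t$. Their noise is supplied by encoders who know the inputs. We ask how much of this guarantee survives at an internal gate of a circuit, where the inputs are Shamir-shared integers and nobody outside the nodes supplies noise. We consider passive adversaries and the worst-case mean squared error, in the limit of a large input range. Let $\sigma^2$ be the least variance of $\epsilon$-private integer noise, so that noise from the encoders gives error $\sigma^4$. For $t\ge 3N/4$, we prove that the optimal error of a gate is exactly $\frac{N(N-1)}{(N-t)^2}\sigma^4$. The converse allows nonlinear computation and any finite number of rounds. The same expression is correct within a factor $9/2$ for all $t<N\le2t$. It is not always exact: at $N=2t$ the optimum is $2\sigma^4$. The main tool is a sharp Erdős–Ko–Rado type inequality for vectors indexed by pairs of disjoint sets.

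## I. Introduction

The BGW protocol [2] evaluates an arithmetic circuit on values that are Shamir-shared [3] among $N$ nodes. Its multiplication gate turns sharings of $A$ and $B$ into a sharing of $AB$. This gate is exact and perfectly private against $t$ colluding nodes when $N\ge 2t+1$. No such gate exists when $N\le 2t$.

Cadambe, Devulapalli, Jeong and Calmon [1] went below this threshold by allowing an approximate product and $\epsilon$-differential privacy (DP). They consider real inputs of second moment at most $\eta$, additive noise, one multiplication per node and a linear decoder. For every $t<N\le 2t$ they find the optimal mean squared error
$$\frac{\eta^2\sigma_*^4}{(\eta+\sigma_*^2)^2},$$
where $\sigma_*^2$ is the least variance of $\epsilon$-DP real noise. As $\eta\to\infty$ this tends to $\sigma_*^4$. One honest node among a thousand thus gives the same accuracy as one among two.

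That result uses noise which arrives with the shares and which no coalition knows. At an internal gate of a circuit, no party knows $A$ or $B$, and the nodes must produce the noise themselves. The conclusion of [1] proposes carrying its techniques into multiparty protocols. We determine how far the guarantee can be carried for a single gate. Independence of $N$ and $t$ is lost, whatever the protocol, and we find the loss exactly when $t\ge 3N/4$, when $t=N-1$, and when $N=2t$.

## II. Summary of Main Results and Key Ideas

Throughout, $h=N-t$ is the number of honest nodes, and
$$\sigma^2=\sigma^2(\epsilon)=\frac{2e^{-\epsilon}}{(1-e^{-\epsilon})^2}$$
is the variance of two-sided geometric noise, the integer counterpart of $\sigma_*^2$. For $t\ge 3N/4$, the optimal worst-case error of a gate with integer inputs, as their range grows, is
$$\boxed{\ \mathrm{MSE}^*=\frac{N(N-1)}{(N-t)^2}\,\sigma^4\ }\tag{1}$$
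Section VII treats real inputs in fixed-point form.

*Baseline 1: Noise from the encoders.* Suppose that $\tilde A=A+R$ and $\tilde B=B+S$ are public, where $R$ and $S$ are independent geometric noises unknown to the nodes. Then
$$\tilde BA+\tilde AB-\tilde A\tilde B=AB-RS$$
is an affine function of the shared values with public coefficients. The nodes can compute a sharing of it, with error $\sigma^4$. This is the analogue of [1] for $\eta=\infty$.

*Baseline 2: The partition bound.* The classical route to impossibility is to merge the nodes into $k=\lfloor N/h\rfloor$ groups, each of which might contain all the honest nodes. We show that this gives error at least $k(k-1)\sigma^4$. For $N=4h$ that is $12\sigma^4$, whereas (1) approaches $16\sigma^4$. One partition cannot detect the error arising inside its groups.

*The optimal scheme.* Each node contributes a $1/h$ fraction of the noise, so that $R=\sum R_i$ and $S=\sum S_i$. Node $i$ also shares $R_iS_i$. This leaves the error $\sum_{i\ne j}R_iS_j$, whose variance is (1). The scheme is assembled from standard parts. Our main contribution is that no protocol does better when $t\ge 3N/4$.

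*The converse.* For each pair $H,K$ of disjoint $h$-sets, we identify a component $T_{HK}$ of the error with second moment at least $2\sigma^4$, up to terms that vanish in the limit. Two such components are orthogonal when one of the four sets misses both sets of the other pair. We then prove the best possible bound on the average of vectors with this orthogonality pattern.

To do so, we cut the nodes into two halves. Pairs inside a half are orthogonal to pairs that cross the cut, so reversing the sign of the crossing pairs preserves the norm. The signed sum is a second difference, which we bound by induction on $N$.

### A. Related Work

**Differentially private multiplication.** Hu and Cadambe extend [1] to erasures and adversarial nodes [4], and to products of more than two factors [5]. There, as in [1], the noise is supplied with the shares.

**Distributed noise.** Our scheme is Beaver's multiplication [6] with small, approximate triples. Generating DP noise in pieces, or inside a secure computation, goes back to Dwork et al. [7]. The Pólya decomposition of geometric noise appears in [8].

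**Lower bounds for multiparty DP.** Order-wise bounds are known for sums [9], [10] and for two-party inner products [11]. Randomized response is exactly optimal for one-bit inputs when $t=N-1$ [12]. These arguments use the product structure of transcripts, as ours does. The partition method is classical [2], [13]. To our knowledge, no exact bound was known for a DP multiplication gate on shared inputs.

**Intersection theorems.** Our inequality is in the tradition of the spectral proofs of the Erdős–Ko–Rado theorem by Lovász [14] and Wilson [15], and it uses Lovász's bound as one step. We have not found the version for pairs of disjoint sets in the literature.

## III. System Model and Statement of Main Results

### A. System Model

Fix integers $1\le t<N$ and $\Lambda\ge1$, and a prime $q>\max(N,2\Lambda)$. For $x\in\mathbb F_q$, let $\langle x\rangle$ be its integer representative in $(-q/2,q/2)$. A *sharing* $[x]$ gives node $i$ the value $p(i)$, where $p$ is a uniformly random polynomial of degree at most $t$ with $p(0)=x$.

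**Definition 1 (Gate).** The nodes receive independent sharings of integers $A,B\in[-\Lambda,\Lambda]$. They have independent private randomness and private pairwise channels. They exchange finite strings for finitely many rounds, with arbitrary local computation. Node $i$ then outputs $z_i\in\mathbb F_q$, and the result is $\tilde C=\sum_i z_i$.

Any fixed linear reconstruction rule can be absorbed into the $z_i$, so outputs in Shamir form are included. Preprocessing among the nodes counts as part of the gate. All nodes follow the protocol. The *view* of a coalition consists of its input shares, its randomness and its messages.

**Definition 2 ($t$-node $\epsilon$-DP).** For every coalition of at most $t$ nodes, every event $E$ determined by its view, and all inputs with $|A-A'|+|B-B'|\le1$,
$$\mathbb P_{A,B}(E)\le e^{\epsilon}\,\mathbb P_{A',B'}(E).$$

**Definition 3 (Error).** The error of a gate is
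$$\max_{A,B}\ \mathbb E\big[\langle\tilde C-AB\rangle^2\big].$$
Its infimum over all $q$ and all $t$-node $\epsilon$-DP gates is nondecreasing in $\Lambda$. We write $\mathrm{MSE}^*$ for the limit of this infimum as $\Lambda\to\infty$.

This worst-case criterion corresponds to $\eta\to\infty$ in [1].

### B. Statement of Main Results

**Theorem 1 (Achievability).** For all $\epsilon>0$ and $t<N$,
$$\mathrm{MSE}^*\le \frac{N(N-1)}{h^2}\sigma^4.$$
If $N=2t$, then $\mathrm{MSE}^*\le2\sigma^4$.

**Theorem 2 (Converse).** Let $\epsilon>0$, $t<N\le2t$ and $k=\lfloor N/h\rfloor$. Then $\mathrm{MSE}^*\ge k(k-1)\sigma^4$. If $N\ge4h$, then
$$\mathrm{MSE}^*\ge \frac{N(N-1)}{h^2}\sigma^4 .$$

**Corollary 3.** Equation (1) holds if $t\ge3N/4$ or $t=N-1$. If $N=2t$, then $\mathrm{MSE}^*=2\sigma^4$. For all $t<N\le 2t$, the right side of (1) lies between $\mathrm{MSE}^*$ and $\frac92\mathrm{MSE}^*$.

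The last claim holds because $N/h<k+1$ and $k\ge2$. At $N=2t$, formula (1) would give $(4-2/t)\sigma^4$, so some restriction on $t$ is necessary for (1).

## IV. Achievability: Proof of Theorem 1

### A. Description of the Scheme

Each of several *dealers* $d$ draws independent integers $R_d,S_d$. It distributes independent sharings $[R_d]$, $[S_d]$ and $[R_dS_d]$.

The nodes broadcast their shares of $\tilde A=A+\sum_dR_d$ and $\tilde B=B+\sum_dS_d$. They then compute locally
$$[\tilde C]=\tilde B\,[A]+\tilde A\,[B]-\tilde A\tilde B+\sum_d[R_dS_d].$$
The result is again a sharing of degree at most $t$, and
$$\tilde C\equiv AB-\sum_{d\ne d'}R_dS_{d'}\pmod q.\tag{2}$$

For the first claim of Theorem 1, every node is a dealer. Put $\theta=e^{-\epsilon}$. Each $R_d$ and each $S_d$ is the difference of two independent Pólya variables with generating function $\big(\frac{1-\theta}{1-\theta z}\big)^{1/h}$. Such a difference has mean zero and variance $\sigma^2/h$. The sum of $h$ independent copies has the two-sided geometric law $\mathbb P(r)\propto\theta^{|r|}$.

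### B. Privacy Analysis

It suffices to consider a coalition of exactly $t$ nodes. Its shares of the inputs and of the honest dealers' values are uniform and independent of all those values. Each broadcast polynomial is determined by its constant term and the coalition's $t$ shares.

The view is therefore a post-processing of
$$\Big(A+\sum_{d\text{ honest}}R_d,\ \ B+\sum_{d\text{ honest}}S_d\Big).$$
The two noises are independent and two-sided geometric, so the view is $\epsilon$-DP.

### C. Accuracy Analysis

The $N(N-1)$ products in (2) are uncorrelated, and each has second moment $\sigma^4/h^2$. Passing to the representative $\langle\cdot\rangle$ cannot increase an absolute value. This proves the first claim.

### D. The Case $N=2t$

We now use two dealers. The first is node 1, which uses two-sided geometric noise. The second is simulated by the other $2t-1$ nodes with the BGW protocol, node 1 taking part only as a recipient of output. BGW evaluates any function of uniform field elements with perfect privacy against $t-1$ of these $2t-1$ nodes [2].

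The second dealer needs a noise law that can be sampled from finitely many uniform field elements. Take the geometric law with parameter $\epsilon'<\epsilon$ and reduce it modulo $q$. Then perturb its probabilities to multiples of $q^{-m}$. For any $\delta>0$, if $\epsilon'$ is close to $\epsilon$ and $m$ is large, adjacent probabilities have ratio at most $e^\epsilon$ and the centered representative has second moment at most $\sigma^2+\delta$.

A coalition containing node 1 contains at most $t-1$ other nodes, so the second dealer acts as an honest party. A coalition avoiding node 1 may be given all the randomness of the simulation, and the first dealer is still honest. In both cases the privacy analysis above applies. The error is at most
$$\mathbb E(R_1S_2+R_2S_1)^2\le2\sigma^2(\sigma^2+\delta).$$
Letting $\delta\to0$ completes the proof. ∎

## V. Converse: Proof of Theorem 2

The converse rests on the following inequality, proved in Section VI.

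**Theorem 4.** Let $N\ge4h$. For each pair of disjoint $h$-subsets $H,K$ of $\{1,\dots,N\}$, let $T_{HK}=T_{KH}$ be a vector in a real Hilbert space. Suppose that
$$\langle T_{HK},T_{H'K'}\rangle=0\quad\text{whenever}\quad H\cap(H'\cup K')=\emptyset.\tag{3}$$
Let $\bar T$ be the average of $T_{HK}$ over all pairs, and let $\tau$ be the average of $\|T_{HK}\|^2$. Then
$$\|\bar T\|^2\le\frac{2h^2}{N(N-1)}\,\tau .$$

We also use the optimality of geometric noise [17] in the following form. Appendix A gives a short proof.

**Lemma 5.** If a distribution $p$ on $\mathbb Z$ satisfies $p_{a\pm1}\ge e^{-\epsilon}p_a$ for all $a$, then its variance is at least $\sigma^2(\epsilon)$.

### A. An Experiment with Independent Inputs

Take a sequence of $t$-node $\epsilon$-DP gates with $\Lambda\to\infty$ whose errors tend to $\mathrm{MSE}^*$. This limit is finite by Theorem 1, and $q\to\infty$. Fix $\gamma>0$. Below, $o(1)$ refers to this sequence with $\gamma$ fixed.

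Node $i$ draws independent integers $a_i,b_i$, each with law proportional to $e^{-\gamma|\cdot|}$. It clips them to absolute value at most $\lfloor\Lambda/N\rfloor$ and distributes sharings of the clipped values. Adding these sharings gives independent sharings of the clipped sums $\hat A,\hat B\in[-\Lambda,\Lambda]$. The nodes run the gate on them.

Put $A=\sum a_i$, $B=\sum b_i$ and
$$e=\langle\tilde C-\hat A\hat B\rangle+\hat A\hat B-AB.$$
Dominated convergence gives $\|\hat A\hat B-AB\|_2\to0$. Hence
$$e+AB\equiv\sum_iz_i\pmod q,\qquad \|e\|_2^2\le \mathrm{MSE}^*+o(1).\tag{4}$$

For an $h$-set $H$, we use the following notation.

- $\omega_H$ consists of the inputs and randomness of the nodes in $H$.
- $m_H$ consists of all messages exchanged between $H$ and its complement.
- $\mathcal V_H$ is the view of the complement, which is generated by $\omega_{H^c}$ and $m_H$.
- $A_H=\sum_{i\in H}a_i$ and $B_H=\sum_{i\in H}b_i$.

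Fixing $m_H$ restricts $(\omega_H,\omega_{H^c})$ to a product set. Indeed, the restriction on each side is that it produce the listed outgoing messages when fed the listed incoming ones. So the conditional law of $\omega_H$ given $\mathcal V_H$ depends only on $m_H$.

The same reasoning applies to three groups. For disjoint $H,K$, let $\mathcal G$ be generated by $m_H$, $m_K$ and $\omega_{(H\cup K)^c}$. Then:

**(P)** Given $\mathcal G$, the states $\omega_H$ and $\omega_K$ are independent. Their laws are their conditional laws given $\mathcal V_H$ and $\mathcal V_K$, respectively.

**Lemma 6.** Let $\Sigma_H$ be the conditional covariance matrix of $(A_H,B_H)$ given $\mathcal V_H$. Then $\det\Sigma_H\ge\sigma^4(\epsilon+\gamma)$ almost surely.

*Proof.* First fix all the inputs. What $H^c$ sees before the gate starts has a law that does not depend on the inputs of $H$. Given that information, the two sharings entering the gate are determined by $\hat A,\hat B$ and the coalition's $t$ shares of each. The coalition's whole view is thus a post-processing of its view in the gate, by a kernel that does not depend on the inputs of $H$.

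Now change one $a_i$ with $i\in H$ by $\pm1$. This changes $\hat A$ by at most 1, and it changes the prior probability by a factor of at most $e^{\gamma}$. Summing over inputs gives, for every event $E\in\mathcal V_H$,
$$\mathbb P(E,\ A_H=u\pm1,\ B_H=v)\ge e^{-\epsilon-\gamma}\,\mathbb P(E,\ A_H=u,\ B_H=v).$$
The same holds for shifts of $v$.

Condition on $\mathcal V_H$. By Lemma 5, both $\mathrm{Var}(B_H)$ and $\mathrm{Var}(A_H\mid B_H)$ are at least $\sigma^2(\epsilon+\gamma)$. Finally,
$$\det\Sigma_H=\mathrm{Var}(B_H)\,\min_c\mathrm{Var}(A_H-cB_H)\ge \mathrm{Var}(B_H)\,\mathbb E\,\mathrm{Var}(A_H\mid B_H).\qquad∎$$

### B. Unavoidable Components of the Error

Define $\alpha_H=A_H-\mathbb E[A_H\mid m_H]$ and $\beta_H=B_H-\mathbb E[B_H\mid m_H]$. For disjoint $h$-sets, put
$$T_{HK}=\alpha_H\beta_K+\alpha_K\beta_H .$$

**Lemma 7.** As vectors in $L^2$, the $T_{HK}$ satisfy (3). Moreover,
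$$\|T_{HK}\|_2^2\ge2\sigma^4(\epsilon+\gamma),\qquad -\mathbb E[e\,T_{HK}]=\|T_{HK}\|_2^2+o(1).$$

*Proof.* We have $\mathbb E[\alpha_H\mid\mathcal V_H]=\mathbb E[\beta_H\mid\mathcal V_H]=0$. If $K$ misses $H$, then $\alpha_K$ and $\beta_K$ are $\mathcal V_H$-measurable, because they are functions of the view of $K$. Therefore $\mathbb E[T_{HK}\mid\mathcal V_H]=0$. When $H$ misses $H'\cup K'$, the variable $T_{H'K'}$ is $\mathcal V_H$-measurable. This proves (3).

Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By (P) and the arithmetic–geometric mean inequality for eigenvalues,
$$\mathbb E[T_{HK}^2\mid\mathcal G]=\mathrm{tr}(\Sigma_HJ\Sigma_KJ)\ge2\sqrt{\det\Sigma_H\det\Sigma_K}.$$
Lemma 6 now gives the norm bound.

For the last claim, draw copies $\omega_H',\omega_K'$ that are conditionally independent given $\mathcal G$. For a function $f$ of the nodes' states, let
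$$\nabla f=f(\omega_H,\omega_K)-f(\omega_H',\omega_K)-f(\omega_H,\omega_K')+f(\omega_H',\omega_K'),$$
with the other states held fixed. By (P), these four executions have the same law and the same messages between the three groups.

Given $\mathcal G$, each of the last three terms omits $\omega_H$ or $\omega_K$. Averaging $T_{HK}$ over either one gives zero. Hence
$$\mathbb E[T_{HK}\nabla f]=\mathbb E[T_{HK}f]\qquad\text{for all }f\in L^2.\tag{5}$$
Since
$$\nabla(AB)=(\alpha_H-\alpha_H')(\beta_K-\beta_K')+(\alpha_K-\alpha_K')(\beta_H-\beta_H'),$$
equation (5) gives $\mathbb E[T_{HK}AB]=\|T_{HK}\|_2^2$.

Given $\mathcal G$, each output $z_i$ depends on at most one of $\omega_H$ and $\omega_K$, so $\nabla z_i=0$. By (4), $D=\nabla(e+AB)$ is a multiple of $q$. Both $\|D\|_2$ and $\|T_{HK}\|_4$ stay bounded along the sequence, because the prior is fixed and has all moments. Thus $\mathbb P(D\ne0)\le\|D\|_2^2/q^2=o(1)$. By (5) and Hölder's inequality,
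$$\big|\mathbb E[T_{HK}(e+AB)]\big|\le\|T_{HK}\|_4\,\|D\|_2\,\mathbb P(D\ne0)^{1/4}=o(1).\qquad∎$$

*Proof of Theorem 2.* Choose $k$ disjoint $h$-sets. By (3), the $\binom k2$ vectors attached to their pairs are mutually orthogonal. Bessel's inequality and Lemma 7 give
$$\|e\|_2^2\ge k(k-1)\sigma^4(\epsilon+\gamma)-o(1).$$

If $N\ge4h$, average Lemma 7 over all pairs and apply Theorem 4:
$$\tau-o(1)\le\|e\|_2\,\|\bar T\|_2\le\|e\|_2\sqrt{\frac{2h^2\tau}{N(N-1)}}.$$
Since $\tau\ge2\sigma^4(\epsilon+\gamma)$, this yields
$$\|e\|_2^2\ge \frac{N(N-1)}{h^2}\,\sigma^4(\epsilon+\gamma)-o(1).$$
In both cases, use (4), pass to the limit along the sequence, and let $\gamma\to0$. ∎

## VI. Proof of Theorem 4

### A. Preliminaries

We use standard facts about the Johnson scheme [16]. Functions on the $s$-subsets $U$ of an $M$-set split into orthogonal *levels* $\ell=0,\dots,\min(s,M-s)$. Level $\ell$ is spanned by the images under permutations of
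$$\varphi_\ell(U)=\prod_{j=1}^{\ell}\big(\mathbf 1[2j-1\in U]-\mathbf 1[2j\in U]\big).$$
Level 0 consists of the constants. Every operator that commutes with permutations acts as a scalar on each level.

Write $(x)_\ell$ for the falling factorial. We need two such scalars.

- Moving to a random disjoint $s$-set, when $M\ge2s$, has eigenvalue $(-1)^\ell(s)_\ell/(M-s)_\ell$.
- Exchanging a random member for a random non-member has eigenvalue $1-\frac{\ell(M-\ell+1)}{s(M-s)}$.

These facts apply coordinatewise to vector-valued functions. For such a function, $\|f\|^2$ means $\mathbb E_U\|f(U)\|^2$.

The first eigenvalue gives Lovász's bound [14]. Suppose that vectors $v_H$, indexed by the $h$-subsets of an $M$-set with $M\ge2h$, are orthogonal for disjoint indices. Then
$$0\ge\|\mathbb Ev\|^2-\frac h{M-h}\big(\mathbb E\|v\|^2-\|\mathbb Ev\|^2\big),$$
which rearranges to
$$\|\mathbb Ev\|^2\le\frac hM\,\mathbb E\|v\|^2.\tag{6}$$

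Now let $\Omega$ be a set of $M\ge4h$ nodes, and let $U\subset\Omega$ have size $s=\lceil M/2\rceil$. Define three averages of $T_{HK}$:

- $I(U)$, over pairs inside $U$;
- $O(U)$, over pairs inside $\Omega\setminus U$;
- $X(U)$, over pairs with $H\subset U$ and $K\subset\Omega\setminus U$.

By (3), these three vectors are mutually orthogonal for every $U$. They have the same mean over $U$. Put
$$G_\Omega=I+O-2X.$$
Then $G_\Omega$ has mean zero. If $M$ is even, it is also invariant under complementing $U$, so it has only even levels $\ell\ge2$.

Let $\tau_\Omega$ be the average of $\|T_{HK}\|^2$ over pairs inside $\Omega$.

### B. The Key Lemma

**Lemma 8.** For $M\ge4h$, we have $\|G_\Omega\|^2\le g_M\,h^2\tau_\Omega$, where
$$g_{2s}=\frac{4(2s-1)}{s^2(s-1)},\qquad g_{2s-1}=\frac{4(2s-3)}{s(s-1)(s-2)} .$$

*Proof.* We use induction on $M$.

*Base case: $M=4h$.* Partition $\Omega$ at random into $h$-sets $H_1,\dots,H_4$, and write $T_{ij}=T_{H_iH_j}$. Put
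$$U=H_1\cup H_2,\qquad U'=H_3\cup H_2,\qquad F=T_{12}+T_{34}-T_{14}-T_{32}.$$
Then $\mathbb E[F\mid U]=G_\Omega(U)$. The four terms of $F$ are orthogonal, so $\mathbb E\|F\|^2=4\tau_\Omega$.

Exchanging $H_1$ and $H_3$ negates $F$ and turns $U$ into $U'$. Therefore
$$\|G_\Omega\|^2=\tfrac12\,\mathbb E\big\langle F,\ G_\Omega(U)-G_\Omega(U')\big\rangle .$$
Appendix B shows that the move $U\to U'$ has eigenvalue at least $-\frac1{2(2h-1)}$ on every even level. Thus
$$\mathbb E\|G_\Omega(U)-G_\Omega(U')\|^2\le\frac{4h-1}{2h-1}\|G_\Omega\|^2 .$$
Cauchy–Schwarz gives $\|G_\Omega\|^2\le\frac{4h-1}{2h-1}\tau_\Omega=g_{4h}h^2\tau_\Omega$.

*Even step: $M=2s\ge4h+2$.* For uniform $a\in U$ and $b\in\Omega\setminus U$,
$$G_\Omega(U)=\mathbb E_{a,b}\,G_{\Omega\setminus\{a,b\}}(U\setminus\{a\}).$$
For an $(s-1)$-subset $W$ of $\Omega\setminus\{a,b\}$, let
$$P_{ab}f(W)=\tfrac12\big(f(W\cup\{a\})+f(W\cup\{b\})\big).$$
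Let $P^\circ_{ab}f$ be $P_{ab}f$ minus its mean over $W$. Since $G_{\Omega\setminus\{a,b\}}$ has mean zero,
$$\|G_\Omega\|^2=\mathbb E_{a,b}\big\langle G_{\Omega\setminus\{a,b\}},\ P^\circ_{ab}G_\Omega\big\rangle.\tag{7}$$

The quadratic form $\mathbb E_{a,b}\|P^\circ_{ab}f\|^2$ is permutation invariant, so we can bound it level by level. On level $\ell$, the exchange eigenvalue gives
$$\mathbb E_{a,b}\|P_{ab}f\|^2=\Big(1-\frac{\ell(2s-\ell+1)}{2s^2}\Big)\|f\|^2.\tag{8}$$

On level 2 we subtract the mean exactly, using $f=\varphi_2$. The mean of $P_{ab}\varphi_2$ vanishes unless $\{a,b\}$ meets both $\{1,2\}$ and $\{3,4\}$. That event has probability $\frac4{s(2s-1)}$. When it occurs, $P_{ab}\varphi_2$ is $\pm\frac12$ times the indicator that $W$ separates the two remaining indices. Its mean is then $\pm\frac{s-1}{2(2s-3)}$. Also
$$\|\varphi_2\|^2=\frac{s(s-1)}{(2s-1)(2s-3)}.$$
The scalar of the centered form on level 2 is therefore
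$$\frac{(s-1)^2}{s^2}-\frac{s-1}{s^2(2s-3)}=\frac{g_{2s}}{g_{2s-2}}.$$

For $4\le\ell\le s$, the scalar in (8) is at most $\frac{(s-1)^2}{s^2}-\frac{2s-5}{s^2}$, which is smaller. Applying Cauchy–Schwarz to (7) gives
$$\|G_\Omega\|^2\le\frac{g_{2s}}{g_{2s-2}}\ \mathbb E_{a,b}\|G_{\Omega\setminus\{a,b\}}\|^2.$$
Since $\mathbb E_{a,b}\,\tau_{\Omega\setminus\{a,b\}}=\tau_\Omega$, the step follows.

*Odd step: $M=2s-1\ge4h+1$.* Here
$$G_\Omega(U)=\mathbb E_{a\in U}\,G_{\Omega\setminus\{a\}}(U\setminus\{a\}).$$
Let $L$ be the averaging operator of the move $U\to U^a=(\Omega\setminus U)\cup\{a\}$, with $a\in U$ uniform. On complements, this is the move to a random disjoint $(s-1)$-set. Its eigenvalues are therefore $\mu_\ell=(-1)^\ell(s-\ell)/s$, and
$$-\frac{s-1}s=\mu_1\le\mu_\ell\le\mu_2=\frac{s-2}s\qquad(\ell\ge1).\tag{9}$$

Because $G_{\Omega\setminus\{a\}}$ is invariant under complementation,
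$$\|G_\Omega\|^2=\mathbb E\Big\langle G_{\Omega\setminus\{a\}}(U\setminus\{a\}),\ \tfrac12\big(G_\Omega(U)+G_\Omega(U^a)\big)\Big\rangle .$$
By (9), the second vector has mean squared norm at most $\frac{1+\mu_2}2\|G_\Omega\|^2$. Since
$$\frac{1+\mu_2}2=\frac{s-1}s=\frac{g_{2s-1}}{g_{2s-2}},$$
Cauchy–Schwarz completes the induction. ∎

### C. Completing the Proof

Take $\Omega=\{1,\dots,N\}$, $s=\lceil N/2\rceil$ and $s'=N-s$. By orthogonality, Lemma 8 reads
$$\|I\|^2+\|O\|^2+4\|X\|^2\le g_N\,h^2\tau.\tag{10}$$

Next we bound $X$. Fix $U$. For each $K\subset\Omega\setminus U$, apply (6) to $H\mapsto T_{HK}$ on the $h$-subsets of $U$. Then apply (6) to $K\mapsto\mathbb E_{H\subset U}T_{HK}$. Condition (3) supplies the orthogonality both times. Averaging over $U$ gives
$$\|X\|^2\le\frac{h^2\tau}{ss'}.\tag{11}$$

Finally, $\binom s2I+\binom{s'}2O+ss'X$ has mean $\binom N2\bar T$. By Jensen's inequality and orthogonality,
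$$\binom N2^2\|\bar T\|^2\le\binom s2^2\|I\|^2+\binom{s'}2^2\|O\|^2+(ss')^2\|X\|^2.\tag{12}$$

*Even $N=2s$.* Divide (12) by $s^2$, then use (10) and (11):
$$\begin{aligned}(2s-1)^2\|\bar T\|^2&\le\frac{(s-1)^2}4\big(\|I\|^2+\|O\|^2+4\|X\|^2\big)+(2s-1)\|X\|^2\\&\le\frac{2s-1}{s}\,h^2\tau .\end{aligned}$$
This is the claim.

*Odd $N=2s-1$.* Now (12) becomes
$$4N^2\|\bar T\|^2\le s^2\|I\|^2+(s-2)^2\|O\|^2+4s^2\|X\|^2.\tag{13}$$
We have $I=LO$ and $\langle O,LO\rangle=0$. By (9), the operator $(L-\mu_1)(L-\mu_2)$ is nonpositive on all levels $\ell\ge1$. On constants it equals $2N/s^2$. Evaluating its quadratic form at $O$ gives
$$s^2\|I\|^2-(s-1)(s-2)\|O\|^2\le2N\|\bar T\|^2.\tag{14}$$

Put $d=\frac{4(s-1)}{2s^2-3s+2}$, which lies in $(0,1)$ because $s\ge3$. The right side of (13) is the combination of the left sides of (10), (11) and (14) with coefficients $s^2(1-d)$, $4s^2d$ and $d$. Hence
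$$(4N^2-2Nd)\,\|\bar T\|^2\le\Big(s^2(1-d)\,g_N+\frac{4sd}{s-1}\Big)h^2\tau .$$
Let $c=\frac{4s(4s^2-8s+5)}{2s^2-3s+2}$. The coefficient on the left equals $cN$, and the bracket on the right equals $c/(s-1)$. Therefore
$$\|\bar T\|^2\le\frac{h^2\tau}{N(s-1)}=\frac{2h^2\tau}{N(N-1)}.\qquad∎$$

*Remark.* Let $e_{ij}=e_{ji}$, for $i\neq j$, be orthonormal vectors indexed by unordered pairs. The family $T_{HK}=\sum_{i\in H,\,j\in K}e_{ij}$ satisfies (3) and gives equality in (10)–(14), so Theorem 4 is sharp. This family mirrors the scheme of Section IV, with $e_{ij}$ proportional to $R_iS_j+R_jS_i$.

## VII. Extension to Real Inputs in Fixed Point

To match the privacy definition of [1], let an integer $A$ represent the real number $A/\Delta$. Require $\epsilon$-DP when one input changes by at most $\Delta$. Let $\mathrm{MSE}^*_\Delta$ be the resulting optimum, divided by $\Delta^4$.

Geng and Viswanath [18] showed that the least variance of $\epsilon$-DP real noise at sensitivity 1 is attained by a symmetric staircase law. Their value can be written as
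$$\sigma_*^2(\epsilon)=\frac{1+\cosh^{2/3}(\epsilon/2)}{4\sinh^2(\epsilon/2)}.$$

**Corollary 9.** As $\Delta\to\infty$, $\mathrm{MSE}^*_\Delta$ tends to $N(N-1)\sigma_*^4$ if $t=N-1$, and to $2\sigma_*^4$ if $N=2t$. If $t\ge3N/4$, all its limit points lie between
$$\frac{N(N-1)}{h^2}\,\sigma_*^4\qquad\text{and}\qquad\frac{N(N-1)}{h^2}\cdot\frac4{\epsilon^4}.$$
The ratio of these two bounds is $1+O(\epsilon^2)$ as $\epsilon\to0$.

*Proof.* In Lemma 6, the conditional probabilities now have ratio at most $e^{\epsilon+\Delta\gamma}$ under shifts of size at most $\Delta$. Add an independent uniform variable on $[0,1)$ to such an integer variable, and divide by $\Delta$. The result is $(\epsilon+\Delta\gamma)$-DP real noise. So the integer variable has variance at least $\Delta^2\sigma_*^2(\epsilon+\Delta\gamma)-\frac1{12}$. Use this bound in place of Lemma 5. The rest of Section V is unchanged. Letting $\gamma\to0$ and then $\Delta\to\infty$ gives the lower bounds.

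For the general upper bound, use Section IV with $\theta=e^{-\epsilon/\Delta}$. The geometric variance is then at most $2\Delta^2/\epsilon^2$.

When $t=N-1$ or $N=2t$, a single honest dealer provides all the noise needed. We may then replace the geometric law by $\Delta$ times staircase noise, rounded to the nearest integer. This noise is symmetric, is private under integer shifts of size at most $\Delta$, and has variance $(1+o(1))\Delta^2\sigma_*^2$. ∎

## VIII. Conclusion

The accuracy in [1] is independent of $N$ and $t$ because the encoders supply the noise. For a gate on shared integer inputs with $t\ge3N/4$, the worst-case error is larger by exactly the factor $N(N-1)/(N-t)^2$. Neither interaction nor nonlinear processing reduces this factor. At $N=2t$ a simulated dealer does help, and the factor is 2.

The exact value for $N/2<t<3N/4$ with $t\le N-2$ remains open, including the point at which (1) begins to hold. We also do not determine the optimum under a finite second-moment bound $\eta$, or the exact constant for real inputs beyond the two cases in Corollary 9.

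## Appendix A. Proof of Lemma 5

We may assume that the variance is finite. Let $c$ be the mean, let $m$ be an integer nearest to $c$, and put $J_a=(a-c)^2$ and $\theta=e^{-\epsilon}$. Consider
$$\sum_{a\ge m}(p_{a+1}-\theta p_a)(J_{a+1}-\theta J_a)+\sum_{a\le m}(p_{a-1}-\theta p_a)(J_{a-1}-\theta J_a)+(1-\theta^2)p_mJ_m .$$
Every term is nonnegative, because $J$ is nondecreasing as $a$ moves away from $m$. The coefficient of each $p_a$ is
$$(1+\theta^2)J_a-\theta(J_{a-1}+J_{a+1})=(1-\theta)^2J_a-2\theta.$$
Hence $\sum_ap_aJ_a\ge2\theta/(1-\theta)^2$. ∎

## Appendix B. The Eigenvalues in the Base Case

Let $\lambda_\ell$ be the eigenvalue of the move $U\to U'$ on level $\ell$. It equals $\mathbb E[\varphi_\ell(U)\varphi_\ell(U')]/\|\varphi_\ell\|^2$.

In the product $\varphi_\ell(U)\varphi_\ell(U')$, an index pair $\{2j-1,2j\}$ contributes $-1$ if it is split between $H_1$ and $H_3$. It contributes $+1$ if it is split between $H_2$ and $H_4$, and $0$ otherwise. Counting the placements gives
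$$\lambda_\ell=\sum_r(-1)^r\binom\ell r\frac{(h)_r^2\,(h)_{\ell-r}^2}{(2h)_\ell^2}=\binom{2h}h^{-2}\sum_r(-1)^r\binom\ell r\binom{2h-\ell}{h-r}^2 .$$

Dixon's identity [19] can be written as
$$\sum_j(-1)^j\binom{2a}{a+j}\binom{2b}{b+j}\binom{2c}{c+j}=\frac{(a+b+c)!\,(2a)!\,(2b)!\,(2c)!}{a!\,b!\,c!\,(a+b)!\,(b+c)!\,(c+a)!}.$$
Taking $\ell=2a$ and $b=c=h-a$ yields
$$\lambda_{2a}=(-1)^a\,\frac{h!^2\,(2h-a)!\,(2a)!\,(2h-2a)!}{(2h)!^2\,a!\,(h-a)!^2}.$$
The ratio
$$\Big|\frac{\lambda_{2a+2}}{\lambda_{2a}}\Big|=\frac{2a+1}{2h-a}\cdot\frac{h-a}{2(h-a)-1}$$
increases with $a$. So the maximum of $|\lambda_{2a}|$ over $1\le a\le h$ is attained at an endpoint. The endpoint values are
$$|\lambda_2|=\frac1{2(2h-1)},\qquad |\lambda_{2h}|=\binom{2h}h^{-1}\le\frac1{2(2h-1)}.$$
Together with $\lambda_0=1$, this shows that $\lambda_\ell\ge-\frac1{2(2h-1)}$ on every even level. ∎
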